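# A short proof of Rockafellar's formula for the directional derivatives of the optimal value function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar proved in 1984 that the optimal value of a parametric nonlinear program with $\mathscr C^2$ data has Hadamard directional derivatives given by a minimax formula. His hypotheses are inf-boundedness and two conditions at each optimal solution: a second-order constraint qualification holds, and the second-order multipliers are limits of locally augmentable ones. We prove this theorem, with the same hypotheses and conclusion, using only compactness and differential calculus. The upper estimate, originally drawn from a theory of generalized subgradients, is obtained by minimizing a smooth penalty function jointly in the decision vector and the length of the parameter step.

*Key words:* Optimal Value Function, Hadamard Derivatives, Penalty Functions, Second-Order Multipliers.

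## 1. Introduction

Let $V\subset\mathbb R^d$ be open, and let $f_0,f_1,\dots,f_m$ be $\mathscr C^2$ functions on $V\times\mathbb R^n$. Each $v\in V$ determines a problem

$$\text{minimize } f_0(v,x)\quad\text{subject to } f(v,x)\in K, \tag{$P_v$}$$

where $f=(f_1,\dots,f_m)$ and

$$K=\{u\in\mathbb R^m\mid u_i\le 0\text{ for } i\le s,\ \ u_i=0\text{ for } i>s\}.$$

Write $p(v)$ for its optimal value ($+\infty$ if it is infeasible) and $X(v)$ for its set of optimal solutions. Our purpose is to give an elementary proof of the main theorem of Rockafellar [15], which evaluates the *Hadamard directional derivative*

$$p'(v;k)=\lim_{k'\to k,\ t\downarrow0}\frac{p(v+tk')-p(v)}{t}. \tag{1.1}$$

As in [15], *inf-boundedness* is assumed throughout: given $\bar v\in V$ and $\alpha\in\mathbb R$, the inequalities

$$|v-\bar v|\le\varepsilon,\qquad f_0(v,x)\le\alpha,\qquad f_i(v,x)\le\varepsilon\ \ (1\le i\le s),\qquad |f_i(v,x)|\le\varepsilon\ \ (i>s)$$

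define a bounded subset of $V\times\mathbb R^n$ for some $\varepsilon>0$. Thus, if $v^j\to v\in V$ and $x^j$ is feasible for $(P_{v^j})$ with $f_0(v^j,x^j)$ bounded above, the sequence $\{x^j\}$ is bounded. In particular, every feasible $(P_v)$ has an optimal solution.

The ordinary and singular Lagrangians are

$$l(v,x,y)=f_0(v,x)+y\cdot f(v,x),\qquad l_0(v,x,y)=y\cdot f(v,x).$$

Let $x$ be feasible for $(P_v)$, and let $I(v,x)=\{i\ge1\mid f_i(v,x)=0\}$. Among the vectors $y\in\mathbb R^m$ with

$$y_i\ge0\ \text{ for } i\le s,\qquad y_i=0\ \text{ for } i\notin I(v,x), \tag{1.2}$$

those satisfying $\nabla_xl(v,x,y)=0$ form the set $Y^1(v,x)$, and those satisfying $\nabla_xl_0(v,x,y)=0$ form $Y^1_0(v,x)$. The equation $Y_0^1(v,x)=\{0\}$ is the dual form of the Mangasarian–Fromovitz condition.

For $r>0$ we write the augmented Lagrangian of [13] with slack variables:

$$L(v,x,y,r)=\min_{u\in K}\Big\{f_0(v,x)+y\cdot\big(f(v,x)-u\big)+\frac r2\,|f(v,x)-u|^2\Big\}. \tag{1.3}$$

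(Minimizing coordinatewise gives [15, (1.9)], with its first sum read as running over $i=1,\dots,m$, as [15, (1.11)] requires.) A vector $y$ is *locally augmentable* at the feasible point $x$, written $y\in Y^a(v,x)$, if $(x,y)$ is a local saddle point of $L(v,\cdot,\cdot,r)$ for large $r$. The function $L(v,x,\cdot,r)$ is concave, never exceeds $f_0(v,x)$, and takes that value at $0$. The saddle value is therefore $f_0(v,x)$. So for each $y\in Y^a(v,x)$ there is an $r>0$ with

$$L(v,x',y,r)\ge f_0(v,x)\quad\text{for all } x' \text{ near } x, \tag{1.4}$$

and conversely (1.4) implies $y\in Y^a(v,x)$.

In terms of first-order multipliers the result reads as follows, with ri denoting relative interior.

**Theorem 1** (Rockafellar [15, Theorem 1]). *Let $(P_v)$ be feasible, and assume that $Y_0^1(v,x)=\{0\}$ and $\operatorname{ri}Y^1(v,x)\subset Y^a(v,x)$ for all $x\in X(v)$. Then for each $k\in\mathbb R^d$ the limit (1.1) exists, is finite, and is given by*

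$$p'(v;k)=\min_{x\in X(v)}\ \max_{y\in Y^1(v,x)}\nabla_vl(v,x,y)\cdot k .$$

The full theorem, [15, Theorem 3], uses smaller multiplier sets and allows the Mangasarian–Fromovitz condition to fail. It is stated in Section 2 as Theorem 2. Both versions are proved in Section 3.

Formulas of this kind go back to Gol'shtein [9] for convex programs. Janin [10] obtained one under a constant rank assumption, and Gollan [8] gave estimates involving higher-order multipliers. In Rockafellar's theorem the difficulty lies in bounding the quotients in (1.1) from above, and there are two established approaches to such bounds.

The first linearizes the problem, applies duality, and restores feasibility by a stability theorem for the constraints; see Gauvin and Dubeau [7], Bonnans and Shapiro [5, Theorem 4.26], and Bai and Ye [3]. This serves for Theorem 1. An example in Section 2 shows that it cannot give Theorem 2.

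The second, followed in [15], passes through generalized subgradients of $p$. The problem is recast with additive perturbations, and results of [14] are invoked to obtain multipliers, Lipschitz continuity of $p$, and a bound on its Clarke derivative. That bound is then localized to one solution. The results of [14] rest in turn on nonsmooth subdifferential calculus; see also Steed [16] for related subgradient estimates. This is the only earlier proof of Theorem 2 that we know.

The proof below needs no subgradients, duality theorem or implicit function theorem, and no prior knowledge that $p$ is continuous. If $p(v+t_jk^j)>p(v)+ct_j$, we subtract $ct$ from a penalty function for $(P_{v+tk^j})$ and minimize over $x$ and $t\in[0,t_j]$ together. The minimum cannot occur at $t=t_j$, so the derivative in $t$ is nonnegative at the minimizer. This inequality becomes the desired estimate, while the derivatives in $x$ supply the multiplier.

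The ingredients have known sources. Producing multipliers by penalization is the method of McShane [11], developed further by Bertsekas and Ozdaglar [4]. Second-order versions, with a quartic localizing term and limits of tangent subspaces, appear in Arutyunov [2] and in Andreani, Haeser, Ramos and Silva [1]. Minimizing a tilted function along a segment is the device behind the mean value theorem and its nonsmooth extensions [6, 17]. The lower estimate is Rockafellar's [15, Theorem 7], slightly shortened by using (1.3). What we contribute is the joint minimization that yields the upper estimate directly.

## 2. Second-order multipliers

Fix $v$ and a feasible point $x$ of $(P_v)$. Any sequence $(v^j,x^j)\to(v,x)$ determines subspaces

$$M^j=\{w\in\mathbb R^n\mid \nabla_xf_i(v^j,x^j)\cdot w=0\ \text{ for all } i\in I(v,x)\}. \tag{2.1}$$

Let $\mathcal M(v,x)$ be the set of all limits of such sequences $\{M^j\}$. Here $M^j\to M$ means that the orthogonal projections converge, $\Pi_{M^j}\to\Pi_M$. Since $\operatorname{dist}(z,M)^2=|z|^2-z\cdot\Pi_Mz$, this is the same as the pointwise convergence of distance functions used in [15]. The orthogonal projections form a compact set of matrices, so every sequence of subspaces has a convergent subsequence.

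Write $A\succeq B$ when $A-B$ is positive semidefinite, and $E$ for the identity matrix. The multiplier sets of [15] are

$$\begin{aligned}
\tilde Y^2(v,x)&=\{y\in Y^1(v,x)\mid \Pi_M\nabla^2_{xx}l(v,x,y)\Pi_M\succeq0\ \text{ for some } M\in\mathcal M(v,x)\},\\
\tilde Y_0^2(v,x)&=\{y\in Y_0^1(v,x)\mid \Pi_M\nabla^2_{xx}l_0(v,x,y)\Pi_M\succeq0\ \text{ for some } M\in\mathcal M(v,x)\}.
\end{aligned}$$

The constraint qualification $\tilde Y_0^2(v,x)=\{0\}$ enters our proof only through the following lemma.

**Lemma.** *Let $x$ be feasible for $(P_v)$, with $\tilde Y^2_0(v,x)=\{0\}$.*

(a) *Let $(v^j,x^j)\to(v,x)$ and $\varepsilon_j\to0$, and define $M^j$ by (2.1). If the vectors $y^j$ satisfy (1.2) and*

$$|\nabla_xl(v^j,x^j,y^j)|\le\varepsilon_j,\qquad \Pi_{M^j}\nabla^2_{xx}l(v^j,x^j,y^j)\Pi_{M^j}\succeq-\varepsilon_jE, \tag{2.2}$$

*then a subsequence of $\{y^j\}$ converges to an element of $\tilde Y^2(v,x)$.*

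(b) *The set $\tilde Y^2(v,x)$ is compact.*

**Proof.** (a) We may assume $M^j\to M\in\mathcal M(v,x)$. Suppose $|y^j|\to\infty$ along a subsequence. Dividing (2.2) by $|y^j|$ and passing to the limit, we find that any cluster point of the corresponding unit vectors $y^j/|y^j|$ lies in $\tilde Y_0^2(v,x)$, which is impossible. Hence $\{y^j\}$ is bounded, and by (2.2) its cluster points lie in $\tilde Y^2(v,x)$.

(b) Let $\{y^j\}$ be a sequence in $\tilde Y^2(v,x)$. For each fixed $j$, the definition of this set and the continuity of the derivatives of $l$ provide a point $(v^j,x^j)$ within $1/j$ of $(v,x)$ at which (2.2) holds with $\varepsilon_j=1/j$. Now apply (a). □

We can now state the theorem in full.

**Theorem 2** (Rockafellar [15, Theorem 3]). *Let $(P_v)$ be feasible, and assume that*

$$\tilde Y_0^2(v,x)=\{0\}\quad\text{and}\quad \tilde Y^2(v,x)\subset\operatorname{cl}Y^a(v,x)\qquad\text{for all } x\in X(v).$$

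*Then for each $k\in\mathbb R^d$ the limit (1.1) exists, is finite, and is given by*

$$p'(v;k)=\min_{x\in X(v)}\ \max_{y\in\tilde Y^2(v,x)}\nabla_vl(v,x,y)\cdot k, \tag{2.3}$$

*the minimum and the maxima being attained.*

To see that this goes beyond linearization, minimize $|x|^2$ over $x\in\mathbb R^2$ subject to $v-|x|^2\le0$. Here $p(v)=\max\{v,0\}$ and $X(0)=\{0\}$. At $(0,0)$ we have $Y^1=Y^1_0=[0,\infty)$, so Theorem 1 does not apply. However, every $M\in\mathcal M(0,0)$ has dimension at least one, and the Hessians of $l$ and $l_0$ are $2(1-y)E$ and $-2yE$. Hence $\tilde Y^2=[0,1]$ and $\tilde Y^2_0=\{0\}$. Each $y\in[0,1]$ satisfies (1.4), because $L(0,x,y,r)\ge(1-y)|x|^2\ge0$. Theorem 2 therefore applies and gives $p'(0;k)=\max\{k,0\}$. Yet for $t>0$ the feasible set of $(P_t)$ lies at distance $\sqrt t$ from the origin, so there is no feasible arc of the form $tw+o(t)$.

## 3. Upper and lower estimates

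When $(P_v)$ is feasible, let $p^+(v;k)$ and $p_+(v;k)$ be the upper and lower limits of the quotient in (1.1). For the moment they may be infinite.

**Theorem 3.** *Let $\bar x\in X(v)$ satisfy $\tilde Y_0^2(v,\bar x)=\{0\}$. Then $\tilde Y^2(v,\bar x)$ is nonempty and compact, and for each $k\in\mathbb R^d$*

$$p^+(v;k)\le\max_{y\in\tilde Y^2(v,\bar x)}\nabla_vl(v,\bar x,y)\cdot k .$$

**Proof.** Compactness is part (b) of the Lemma. It suffices to find, for each real $c<p^+(v;k)$, a vector

$$y\in\tilde Y^2(v,\bar x)\quad\text{with}\quad\nabla_vl(v,\bar x,y)\cdot k\ge c. \tag{3.1}$$

Nonemptiness then follows from the case $k=0$, $c=-1$, since $p^+(v;0)\ge0$.

Choose $t_j\downarrow0$ and $k^j\to k$ such that the segments from $v$ to $v+t_jk^j$ lie in $V$ and

$$p(v+t_jk^j)>p(v)+ct_j. \tag{3.2}$$

The left side is allowed to be $+\infty$.

*The penalty function.* Put $\theta_i(a)=\max\{a,0\}^3$ for $i\le s$ and $\theta_i(a)=|a|^3$ for $i>s$. Then $\Phi=\sum_{i=1}^m\theta_i\circ f_i$ is a nonnegative $\mathscr C^2$ function that vanishes exactly where the constraints hold. Let $q(x)=|x-\bar x|^4$, let $B$ be the closed unit ball around $\bar x$, and define on $[0,t_j]\times B$

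$$F_j(t,x)=f_0(v+tk^j,x)-ct+q(x)+r_j\,\Phi(v+tk^j,x).$$

We take $r_j\ge j$ so large that

$$F_j(t_j,x)>p(v)\quad\text{for all } x\in B. \tag{3.3}$$

This is possible. The inequality is automatic outside the compact set $\{x\in B\mid f_0(v+t_jk^j,x)-ct_j\le p(v)\}$. By (3.2) that set contains no feasible point of $(P_{v+t_jk^j})$, so $\Phi(v+t_jk^j,\cdot)$ is bounded away from zero on it.

*Its minimizers.* Let $(\tau_j,x^j)$ minimize $F_j$ over $[0,t_j]\times B$, and put $v^j=v+\tau_jk^j$. Then $v^j\to v$, and

$$F_j(\tau_j,x^j)\le F_j(0,\bar x)=p(v). \tag{3.4}$$

Comparison with (3.3) gives $\tau_j<t_j$. Since $r_j\to\infty$, (3.4) also gives $\Phi(v^j,x^j)\to0$. Any cluster point $x^*$ of $\{x^j\}$ is thus feasible for $(P_v)$, and by (3.4) again

$$f_0(v,x^*)+q(x^*)\le p(v)\le f_0(v,x^*).$$

Hence $x^j\to\bar x$.

*The multiplier.* From now on let $j$ be so large that $x^j$ is interior to $B$ and $f_i(v^j,x^j)<0$ for every constraint index $i\notin I(v,\bar x)$. For those indices, $\theta_i'$ and $\theta_i''$ vanish at $f_i(v^j,x^j)$. The vector $y^j$ defined by

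$$y^j_i=r_j\,\theta_i'\big(f_i(v^j,x^j)\big)$$

therefore satisfies (1.2) at $(v,\bar x)$. Since $\tau_j<t_j$ and $x^j$ is interior to $B$, the elementary conditions for a minimum at $(\tau_j,x^j)$ are

$$0\le\partial_tF_j=\nabla_vl(v^j,x^j,y^j)\cdot k^j-c, \tag{3.5}$$

$$0=\nabla_xF_j=\nabla_xl(v^j,x^j,y^j)+\nabla q(x^j), \tag{3.6}$$

$$0\preceq\nabla_{xx}^2F_j=\nabla^2_{xx}l(v^j,x^j,y^j)+\nabla^2q(x^j)+r_j\sum_{i\in I(v,\bar x)}\theta_i''(f_i)\,\nabla_xf_i\,(\nabla_xf_i)^{T}, \tag{3.7}$$

where $f_i$ and $\nabla_xf_i$ are evaluated at $(v^j,x^j)$.

Let $M^j$ be given by (2.1) with $x=\bar x$. Multiplying (3.7) on both sides by $\Pi_{M^j}$ removes the last sum. Both $\nabla q(x^j)$ and $\nabla^2q(x^j)$ tend to zero, so (3.6) and (3.7) yield (2.2) with $\varepsilon_j\to0$. By part (a) of the Lemma, a subsequence of $\{y^j\}$ converges to some $y\in\tilde Y^2(v,\bar x)$. Passing to the limit in (3.5) gives (3.1). □

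The opposite estimate needs no constraint qualification.

**Theorem 4.** *If $(P_v)$ is feasible and $p_+(v;k)<\infty$, then some $\bar x\in X(v)$ satisfies*

$$p_+(v;k)\ge\nabla_vl(v,\bar x,y)\cdot k\quad\text{for all } y\in\operatorname{cl}Y^a(v,\bar x).$$

**Proof.** Choose $v^j=v+t_jk^j$, with $t_j\downarrow0$ and $k^j\to k$, so that the quotients $[p(v^j)-p(v)]/t_j$ are bounded above and tend to $p_+(v;k)$. Then each $(P_{v^j})$ is feasible and $\limsup p(v^j)\le p(v)$. By inf-boundedness there are points $x^j\in X(v^j)$, and after passing to a subsequence they converge to some $\bar x$. This point is feasible for $(P_v)$ and has $f_0(v,\bar x)\le p(v)$, so $\bar x\in X(v)$.

Let $y\in Y^a(v,\bar x)$, with $r$ as in (1.4). The vector $u=f(v^j,x^j)$ lies in $K$, and $|f(v,x^j)-u|=O(t_j)$. Inserting it in (1.3), we get for large $j$

$$\begin{aligned}
p(v)\le L(v,x^j,y,r)&\le f_0(v,x^j)+y\cdot\big(f(v,x^j)-f(v^j,x^j)\big)+O(t_j^2)\\
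&=p(v^j)+l(v,x^j,y)-l(v^j,x^j,y)+O(t_j^2)\\
&=p(v^j)-t_j\nabla_vl(v,\bar x,y)\cdot k+o(t_j).
\end{aligned}$$

The last step uses the mean value theorem and the continuity of $\nabla_vl$. Dividing by $t_j$ and letting $j\to\infty$ proves the inequality for $y\in Y^a(v,\bar x)$. It extends to the closure by continuity in $y$. □

**Proof of Theorem 2.** Fix $k$. For $x\in X(v)$ let $g(x)$ be the inner maximum in (2.3). By Theorem 3 it is attained, and $p^+(v;k)\le g(x)<\infty$. Since $X(v)\ne\emptyset$, Theorem 4 applies. The point $\bar x$ it provides has $\tilde Y^2(v,\bar x)\subset\operatorname{cl}Y^a(v,\bar x)$, so

$$g(\bar x)\le p_+(v;k)\le p^+(v;k)\le g(x)\quad\text{for all } x\in X(v). \tag{3.8}$$

Thus $\bar x$ minimizes $g$ over $X(v)$. Taking $x=\bar x$ shows that $p'(v;k)$ exists and equals the finite number $g(\bar x)$. □

**Proof of Theorem 1.** Let $x\in X(v)$. From $Y_0^1(v,x)=\{0\}$ we get $\tilde Y_0^2(v,x)=\{0\}$. The closed convex set $Y^1(v,x)$ is bounded, since normalizing an unbounded sequence in it would produce a unit vector in $Y_0^1(v,x)$. Like every closed convex set in $\mathbb R^m$, it is the closure of its relative interior [12, Theorem 6.3]. Hence

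$$\tilde Y^2(v,x)\subset Y^1(v,x)\subset\operatorname{cl}Y^a(v,x).$$

Theorems 3 and 4 now give (3.8) with $g(x)$ defined as the maximum over $Y^1(v,x)$, and the conclusion follows as before. □
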